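# Exact Message-Dimension Thresholds for Affine Incremental Least Squares Over Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how long a message must be to remove ill-conditioning from incremental least squares (LS) estimation of $n$ parameters. Randomly activated sensors apply a common, time-invariant, affine rule to a $d$-dimensional message and decode its temporal average continuously. The rule may depend arbitrarily on the local data. It must be mean-square stable and exact on all networks, of any size, whose Gram eigenvalues $\lambda_1\le\dots\le\lambda_n$ are at least $\epsilon$. Let $d_k=n+kn-k(k-1)/2$. If $d<d_k$, then on every network with $\lambda_1\ge2\epsilon$ the mean dynamics have an eigenvalue within $8d(\lambda_1+\dots+\lambda_k)$ of one. Each threshold $d_k$ is exact. For small $\epsilon$ we also find the minimum worst-case communication cost of the transient among these schemes with $d<n(n+3)/2$. The algorithm of You, Song and Qiu attains it for vector measurements, and is within a factor of two for scalar ones.

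**Keywords:** Distributed estimation, least squares, incremental algorithm, lower bound, communication cost.

## 1. INTRODUCTION

A sensor network can compute an LS estimate by averaging its normal equations [Xiao et al. 2005]. Each message then carries $n(n+3)/2$ numbers, and the averaging speed does not depend on the conditioning. You et al. [2014] instead circulate only $n$ numbers, and let each sensor average the vectors that visit it. This lowers the load per transmission, but the transient now lasts for a time of order $1/\lambda_1$, where $\lambda_1$ is the smallest Gram eigenvalue. We ask what can be gained between these two message lengths.

The closest lower bounds restrict the local computation. Arjevani et al. [2016] bound the spectral radius of stationary linear iterations whose coefficients are simultaneously triangularizable and have a restricted inversion matrix. Kidambi et al. [2018], Liu and Belkin [2020] and Morwani et al. [2026] treat specific families of momentum methods. A recent preprint [arXiv:2612.08755] bounds the rank needed by a fixed preconditioner combined with momentum. Another line of work allows any computation but counts bits of memory [Sharan et al. 2019, OpenAI 2026]. Those bounds concern the dependence on accuracy for Gaussian data, and Sharan et al. state the dependence on conditioning as a conjecture. Our results count real coordinates and do not settle that conjecture.

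We keep the architecture of You et al. [2014], but allow the coefficients of the affine update to be arbitrary functions of the local data. They may be random, discontinuous and noncommuting. Momentum, delay lines and local matrix inversion are all permitted. We require mean-square stability and exactness on all networks with $\lambda_1\ge\epsilon$.

Within this class the answer is a staircase. For $d_{k-1}\le d<d_k$, the spectral gap is at most of order $\lambda_k$ on *every* network with $\lambda_1\ge2\epsilon$. This order is attained for almost every orientation of the weak directions. We also obtain a worst-case bound that gives the optimal communication cost with its exact constant.

Several ideas are borrowed. Deriving a spectral constraint from consistency follows Arjevani et al. [2016]. Jacobian rank arguments for real-valued messages go back to Abelson [1980] and Luo and Tsitsiklis [1994], although rank alone gives only $d\ge n$ here. Our matching construction is a form of deflation [Nicolaides 1987]. The new step uses the fact that networks with a common equilibrium message form a linear space. If the message is short, this space reaches singular LS problems, and the update must become singular there too.

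Section 2 defines the model and Section 3 gives the constructions. Section 4 proves the lower bounds. Section 5 extends them to decoded errors and, in one case, to nonlinear updates. Section 6 lists what remains open.

## 2. PROBLEM FORMULATION

Fix $n\ge2$ and $1\le m\le n$. A sensor holds data $D=(H,y)$, where $H\in\mathbb R^{m\times n}$, $\|H\|\le1$ and $y\in\mathbb R^m$. A *network* is a finite list $D_1,\dots,D_N$, with repetitions allowed. Equivalently, it is a finitely supported distribution on data with rational weights. Write

$$\mathcal H=\frac1N\sum_i H_i^TH_i,\qquad \mathcal Y=\frac1N\sum_iH_i^Ty_i,\qquad \widehat\theta^*=\mathcal H^{-1}\mathcal Y,$$

and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathcal H$.

An *affine scheme of dimension $d$* assigns to each $D$ a random pair $(A_D,b_D)\in\mathbb R^{d\times d}\times\mathbb R^d$ with finite second moments, and a decoder $\varphi_D:\mathbb R^d\to\mathbb R^n$. The activated sensors $s(t)$ are independent and uniform, and

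$$x(t+1)=A(t+1)x(t)+b(t+1),\tag{1}$$

where $(A(t+1),b(t+1))$ is drawn afresh for $D_{s(t)}$. Sensor $i$ outputs $\varphi_{D_i}$ of the average of $\{x(j):j\le t,\ s(j)=i\}$. Thus the update uses neither $N$, the sensor index, a clock, nor memory of earlier visits.

Put $\bar A=\mathbb E[A(1)]$, $\bar b=\mathbb E[b(1)]$ and $\Phi(t)=A(t)\cdots A(1)$. With $\rho$ denoting spectral radius, the *mean-square rate* is

$$r=\lim_{t\to\infty}\big(\mathbb E\|\Phi(t)\|^2\big)^{1/t}=\rho\big(\mathbb E[A(1)\otimes A(1)]\big).$$

It is continuous in the network weights, and $\rho(\bar A)^2\le r$ by Jensen's inequality. It measures how fast the initial message is forgotten. It does not measure the sampling variance of the averages.

**Lemma 1.** If $r<1$, every local average converges almost surely to $\bar x=(I-\bar A)^{-1}\bar b$.

**Proof.** The sequence $x(t)$ is bounded in $L^2$, so $x(t)/t\to0$ almost surely. The martingale differences $x(t+1)-\bar Ax(t)-\bar b$ and $(1_{\{s(t)=i\}}-1/N)x(t)$ are bounded in $L^2$, so their time averages vanish almost surely. The first gives $t^{-1}\sum_{j<t}x(j)\to\bar x$. The second transfers this limit to sensor $i$. ■

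**Definition 2.** Let $0<\epsilon<m/n$. A scheme is *$\epsilon$-admissible* if, on every network with $\lambda_1\ge\epsilon$,

- $r<1$, and
- each $\varphi_{D_i}$ is continuous at $\bar x$, with $\varphi_{D_i}(\bar x)=\widehat\theta^*$.

The scheme may be tuned to $\epsilon$. Let $R$ be the supremum of $r$ over networks with $\lambda_1\ge\epsilon$, and define the *communication cost*

$$\mathcal C=\frac d{1-R}.$$

For $R$ near one, this is approximately the number of scalars sent while the squared transient falls by a factor $e$. Finally, set

$$d_k=n+kn-\frac{k(k-1)}2,\qquad 0\le k\le n.$$

In particular $d_0=n$, $d_1=2n$, $d_n=n(n+3)/2$ and $d_{n-1}=d_n-1$.

## 3. INCREMENTAL LS WITH LONGER MESSAGES

In this section $(H,y)$ denotes the data of the activated sensor.

The *basic scheme* is that of You et al. [2014] with unit step size and the identity decoder:

$$x\leftarrow x+H^T(y-Hx).$$

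For the *deflated scheme*, fix $1\le k<n$ and $U\in\mathbb R^{n\times k}$ with orthonormal columns. Let $\Pi$ be the orthogonal projection onto $\mathcal X=\{X\in\mathbb R^{n\times k}:U^TX\text{ is symmetric}\}$. The message $(w,X)\in\mathbb R^n\times\mathcal X$ is updated by

$$\begin{aligned}w&\leftarrow w+\tfrac12\big(H^Ty-(H^TH+UU^T)w\big),\\ X&\leftarrow X+\tfrac12\Pi\big(U-(H^TH+UU^T)X\big),\end{aligned}$$

and is decoded as $(I-XU^T)^{-1}w$.

The *normalized scheme* carries a traceless symmetric matrix $Z$ and a vector $z$. With $h=\operatorname{tr}(H^TH)$, it uses

$$(Z,z)\leftarrow\Big(1-\frac hm\Big)(Z,z)+\frac1m\Big(H^TH-\frac hnI,\ H^Ty\Big),$$

and decodes $(Z+I/n)^{-1}z$.

The *full scheme* overwrites the message with $(H^TH,H^Ty)$ and solves the averaged normal equations. Each decoder is set to zero where its inverse does not exist.

**Lemma 3.** These schemes are $\epsilon$-admissible for every $\epsilon\in(0,m/n)$, with the following bounds. The columns of $V$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$.

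| Scheme | Dimension | Lower bound on $1-r$ |
|---|---|---|
| Basic | $d_0$ | $\lambda_1$ |
| Deflated | $d_k$ | $\frac12(1-\lVert UU^T-VV^T\rVert)\lambda_{k+1}$ |
| Normalized | $d_n-1$ | $(\operatorname{tr}\mathcal H)/m$ |
| Full | $d_n$ | $1$ |

**Proof.** In each case $A_D$ is symmetric and $0\preceq A_D\preceq I$. Hence $\mathbb E\|A(1)x\|^2\le x^T\bar Ax$, and $1-r\ge\lambda_{\min}(I-\bar A)$. This is the usual Kaczmarz argument [Strohmer and Vershynin 2009], and it gives the first, third and fourth rows. For the second row, use also

$$\mathcal H+UU^T\succeq\lambda_{k+1}(I-VV^T+UU^T).$$

Since $\mathcal H+UU^T\succeq\lambda_1I$, the deflated scheme is stable for every orientation of $V$.

The deflated equilibrium is $w=(\mathcal H+UU^T)^{-1}\mathcal Y$ and $X=(\mathcal H+UU^T)^{-1}U$, because this $X$ belongs to $\mathcal X$. There $I-XU^T=(\mathcal H+UU^T)^{-1}\mathcal H$, so the decoder is continuous and returns $\widehat\theta^*$. The normalized equilibrium satisfies $(Z+I/n,z)=(\mathcal H,\mathcal Y)/\operatorname{tr}\mathcal H$. The other two cases are immediate. ■

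The factor $1-\|UU^T-VV^T\|$ is positive whenever $U^TV$ is nonsingular, and hence for almost every $V$.

## 4. LOWER BOUND ANALYSIS

The main result shows that none of the dimensions $d_k$ can be reduced.

**Theorem 4.** Every $\epsilon$-admissible affine scheme has $d\ge n$. Moreover, the following hold for $1\le k\le n$.

(a) Suppose such a scheme has $d<d_k$. On any network with $\lambda_1\ge2\epsilon$, let $\Lambda=\lambda_1+\dots+\lambda_k$. Then the eigenvalues $\mu_j$ of $\bar A$ satisfy

$$\sum_{j=1}^d\frac1{|1-\mu_j|}\ge\frac1{8\Lambda}.\tag{2}$$

In particular, some $\mu_j$ is within $8d\Lambda$ of one, and $1-r\le16d\Lambda$.

(b) If such a scheme has $d<d_k$, and $\epsilon<m/(2n)$, then

$$R\ge1-\max\{1,k/m\}\,\epsilon.\tag{3}$$

(c) If $\epsilon<m/(2n)$, the minimum cost over $\epsilon$-admissible affine schemes with $d<d_n$ is

$$\min\mathcal C=\begin{cases}n/\epsilon,&m\ge2,\\[2pt] \big(\frac{n+3}2-\frac1n\big)/\epsilon,&m=1.\end{cases}$$

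It is attained by the basic scheme and the normalized scheme, respectively.

**Remark 5.** (a) The thresholds are exact. With $d_k$ coordinates, Lemma 3 keeps $1-r$ bounded away from zero as $\lambda_1,\dots,\lambda_k\to0$, provided $\lambda_{k+1}$ and a generic $V$ stay fixed. For $k=n$ the full scheme does this unconditionally. Part (a) forbids it with one coordinate fewer.

(b) The basic scheme attains (3) for $k\le m$. So no message shorter than $d_m$ improves its worst-case rate at all. The normalized scheme attains (3) for $k=n$.

(c) Acceleration is possible when an algorithm is tuned to further properties of the data distribution [Jain et al. 2018]. This does not conflict with Theorem 4, which assumes stability on all networks with $\lambda_1\ge\epsilon$.

**Example 6.** Let $n=3$ and $m=1$, so that $(d_0,d_1,d_2,d_3)=(3,6,8,9)$. Take three sensors with rows $(1,0,0)$, $(0,\sqrt\delta,0)$ and $(0,0,\sqrt\delta)$, where $0<\delta\le1$. Every $(\delta/6)$-admissible scheme with $d\le7$ has $\rho(\bar A)\ge1-38\delta$ on this network. With $d=8$, the normalized scheme has $r\le2/3$ for all $\delta$.

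Two lemmas are needed. Given a finite set $\mathcal T$ of data and weights $v\in\mathbb R^{\mathcal T}$ of either sign, define the linear maps

$$\begin{aligned}Q(v)&=\sum_Dv_DH_D^TH_D,& q(v)&=\sum_Dv_DH_D^Ty_D,\\ M(v)&=\sum_Dv_D(I-\mathbb EA_D),& b(v)&=\sum_Dv_D\,\mathbb Eb_D.\end{aligned}$$

**Lemma 7.** An $\epsilon$-admissible scheme has $d\ge n$. Suppose also that $d<d_k$, and that $v_0$ satisfies

$$Q(v_0)\succeq0,\qquad\dim\ker Q(v_0)\ge k,\qquad q(v_0)=Q(v_0)\theta_0$$

for some $\theta_0$. Then $M(v_0)$ is singular.

**Proof.** Enlarge $\mathcal T$, extending $v_0$ by zeros, so that $(Q,q)$ maps onto $\mathrm{Sym}_n\times\mathbb R^n$. Sensors with one nonzero row suffice for this. Include also the $n$ sensors that each measure $m$ cyclically consecutive coordinates. Their average Gram matrix is $(m/n)I$, so the open cone

$$\mathcal O=\Big\{v:\ v_D>0\text{ for all }D,\quad Q(v)\succ\epsilon\Big(\sum_Dv_D\Big)I\Big\}$$

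is nonempty. Each rational point of $\mathcal O$ is a multiple of a network, and $M$ is invertible there by stability.

On the dense open set $\Omega=\{\det M\cdot\det Q\ne0\}$, define the rational maps $\xi=M^{-1}b$ and $\theta=Q^{-1}q$. Their derivatives are

$$\begin{aligned}\xi'(v)w&=M(v)^{-1}\big(b(w)-M(w)\xi(v)\big),\\ \theta'(v)w&=Q(v)^{-1}\big(q(w)-Q(w)\theta(v)\big).\end{aligned}\tag{4}$$

Thus $w\in\ker\xi'(v)$ implies $\xi(v+\tau w)=\xi(v)$ whenever $v+\tau w\in\Omega$.

*Step 1: the equilibrium locally determines the estimate.* Let $v\in\mathcal O$ be rational, let $w\in\ker\xi'(v)$, and let $\tau$ be small. Choose rational points $v_l\to v+\tau w$ in $\mathcal O$, and fix $D\in\mathcal T$. Since $\varphi_D$ is continuous at $\xi(v)$,

$$\theta(v+\tau w)=\lim_l\varphi_D(\xi(v_l))=\varphi_D(\xi(v))=\theta(v).$$

Hence $\ker\xi'(v)\subseteq\ker\theta'(v)$.

Let $\ell\le d$ be the maximum rank of $\xi'$ on $\Omega$. It is attained on a dense open set $\Omega_0$. All minors of order $\ell+1$ of the Jacobian of $(\xi,\theta)$ vanish at the rational points of $\mathcal O$. Being rational functions, they vanish identically. Therefore

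$$\ker\xi'(v)\subseteq\ker\theta'(v)\quad\text{for all }v\in\Omega_0.\tag{5}$$

Since $\theta'$ has rank $n$, we obtain $d\ge n$.

*Step 2: singularity of $Q$ forces singularity of $M$.* Fix $v\in\Omega_0$ and $w\in\ker\xi'(v)$. By (5) and the constant rank theorem, $\theta=f\circ\xi$ near $v$ for a smooth map $f$. Put $C=f'(\xi(v))$.

Choose $u_1,\dots,u_n$ such that $Q(u_i)=0$ and $q(u_i)$ is the $i$th unit vector. Let $G$ have columns $b(u_i)-M(u_i)\xi(v)$. Apply the chain rule at $v+\tau w$ in the directions $u_i$. By (4),

$$Q(v+\tau w)^{-1}=C\,M(v+\tau w)^{-1}G\tag{6}$$

for small $\tau$. Here $C$ and $G$ do not depend on $\tau$, so (6) is an identity of rational functions. Comparing poles gives, for every real $\tau$,

$$\det Q(v+\tau w)=0\ \Longrightarrow\ \det M(v+\tau w)=0.\tag{7}$$

*Step 3: such singular points accumulate at $v_0$.* Let $\mathcal K\subseteq\ker Q(v_0)$ have dimension $k$, and let $J$ be a linear right inverse of $(Q,q)$. Define

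$$\mathcal W=\{J(S,z):\ z\in\mathbb R^n,\ S\in\mathrm{Sym}_n\text{ vanishes on }\mathcal K^\perp\times\mathcal K^\perp\}.$$

Its dimension is $n+\binom{n+1}2-\binom{n-k+1}2=d_k$.

For $\eta>0$, the point $v_0+\eta J(I,\theta_0)$ has $Q\succ0$ and $Q^{-1}q=\theta_0$. By density there are $v_l\in\Omega_0$ with

$$v_l\to v_0,\qquad Q(v_l)\succ0,\qquad\theta(v_l)\to\theta_0.$$

Since $d<d_k$, there is a nonzero $w_l=J(S_l,z_l)\in\mathcal W\cap\ker\xi'(v_l)$. Equations (4) and (5) give $z_l=S_l\theta(v_l)$, so $S_l\ne0$. Normalize $\|S_l\|=1$. Then $w_l$ is bounded, and along a subsequence $S_l\to S\neq0$.

Fix $a>0$. We claim that $Q(v_0)\pm aS$ cannot both be positive semidefinite. If they were, each $e\in\mathcal K$ would satisfy $e^TSe=0$, hence $(Q(v_0)+aS)e=0$, and hence $Se=0$. As $S$ also vanishes on $\mathcal K^\perp\times\mathcal K^\perp$, this would force $S=0$.

For large $l$, one of $Q(v_l)\pm aS_l$ therefore has a negative eigenvalue, whereas $Q(v_l)\succ0$. So $Q(v_l+\tau_lw_l)$ is singular for some $|\tau_l|\le a$. By (7), $M$ is singular at the same point. Since $a$ is arbitrary, zeros of $\det M$ accumulate at $v_0$, and $\det M(v_0)=0$. ■

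The next lemma shows that stability limits the influence of additional sensors.

**Lemma 8.** Let $p$ and $\nu$ be networks. Suppose $r<1$ on $p$, and let $\sigma=\sum_j|1-\mu_j|^{-1}$ for that network. Suppose also that $r<1$ on $(p+\tau\nu)/(1+\tau)$ for a rational $\tau\in(0,1/(4\sigma)]$. Then

$$\rho\big(M(\nu)M(p)^{-1}\big)^2\le16\sigma/\tau.$$

**Proof.** Write $M_0=M(p)$ and $M_1=M(\nu)$. On the mixed network, $P=\sum_{t\ge0}\mathbb E[\Phi(t)^T\Phi(t)]$ is positive definite and satisfies $\mathbb E[A(1)^TPA(1)]\preceq P$. Change coordinates so that $P=I$. Jensen's inequality gives

$$\|(I-M_0)u\|^2+\tau\|(I-M_1)u\|^2\le(1+\tau)\|u\|^2.$$

Expand, discard $\|M_0u\|^2$, and use $2u^TM_1u\le2\|u\|^2+\frac12\|M_1u\|^2$. This yields

$$\tau\|M_1u\|^2\le4u^T(M_0+\tau I)u.\tag{8}$$

Let $\Gamma=(M_0+\tau I)^{-1}$ and $\Gamma_s=(\Gamma+\Gamma^T)/2$. Since $\operatorname{Re}(1-\mu_j)>0$, the moduli of the eigenvalues of $\Gamma$ sum to at most $\sigma$. Hence $\operatorname{tr}\Gamma_s\le\sigma$ and $|\operatorname{tr}\Gamma^2|\le\sigma^2$.

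Substituting $u=\Gamma z$ in (8) shows that $\Gamma_s\succeq0$ and $\|M_1\Gamma\|^2\le4\sigma/\tau$. Moreover,

$$\|\Gamma\|_F^2=2\|\Gamma_s\|_F^2-\operatorname{tr}\Gamma^2\le3\sigma^2,$$

so $\tau\|\Gamma\|<1/2$. The result follows from $M_1M_0^{-1}=M_1\Gamma(I-\tau\Gamma)^{-1}$. ■

**Proof of Theorem 4:** The bound $d\ge n$ is part of Lemma 7.

(a) Let $p$ be the network, with orthonormal eigenvectors $e_i$ of $\mathcal H$. For $i\le k$, let $\nu$ give weight $\lambda_i/\Lambda$ to the sensor whose only nonzero row is $e_i^T$ and whose measurement is $y=H\widehat\theta^*$. Then $v_0=p-\Lambda\nu$ satisfies

$$Q(v_0)=\sum_{i>k}\lambda_ie_ie_i^T,\qquad q(v_0)=Q(v_0)\widehat\theta^*.$$

By Lemma 7, $M(\nu)M(p)^{-1}$ has the eigenvalue $1/\Lambda$.

Suppose that $\sigma<1/(8\Lambda)$. Since $|\mu_j|<1$, we have $\sigma>1/2$, and so $2\Lambda<1/(4\sigma)<1/2$. Approximate $\nu$ by networks $\nu_l$ on the same support, and $2\Lambda$ by rationals $\tau_l<1/(4\sigma)$. Each network $(p+\tau_l\nu_l)/(1+\tau_l)$ has smallest eigenvalue at least $2\epsilon/(1+\tau_l)\ge\epsilon$, so Lemma 8 applies. In the limit it gives $\Lambda^{-2}\le8\sigma/\Lambda$, a contradiction.

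This proves (2). The remaining claims follow by taking the largest term of the sum and using $r\ge\rho(\bar A)^2$.

(b) Since $d_k$ increases with $k$, we may assume $k\ge m$. Fix $\delta\in(0,1)$. All the following sensors measure a common parameter without noise.

Let $p$ consist of the $n$ sensors that each measure $m$ cyclically consecutive coordinates, with gain $\sqrt\delta$ on the first $k$ coordinates and gain one on the others. Let $\nu$ consist of the $k$ sensors that each measure $m$ cyclically consecutive coordinates among the first $k$, with gain one. Then

$$Q(p)=\frac mn\operatorname{diag}(\delta I_k,I_{n-k}),\qquad Q(\nu)=\frac mk\operatorname{diag}(I_k,0).$$

Put $\beta=\delta k/n$. Lemma 7 applies to $p-\beta\nu$. Hence $\bar A_p-\beta\bar A_\nu$ has the eigenvalue $1-\beta$, where $\bar A_p$ and $\bar A_\nu$ are the mean matrices of the two networks.

Choose a rational $\gamma\in(k\epsilon/m,1/2)$. The network $(1-\gamma)p+\gamma\nu$ has $\lambda_1>\epsilon$. On this network, let $L(t)=1/(1-\gamma)$ if the $t$th update comes from $p$, and $L(t)=-\beta/\gamma$ otherwise. By independence,

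$$(\bar A_p-\beta\bar A_\nu)^t=\mathbb E[L(1)\cdots L(t)\Phi(t)].$$

The Cauchy–Schwarz inequality gives $(1-\beta)^{2t}\le(\mathbb EL(1)^2)^t\,\mathbb E\|\Phi(t)\|^2$. Therefore

$$R\ge r\ge\frac{(1-\beta)^2}{(1-\gamma)^{-1}+\beta^2/\gamma}.$$

Letting $\delta\to0$ and then $\gamma\downarrow k\epsilon/m$ proves (3).

(c) Choose $k$ with $d_{k-1}\le d<d_k$. By (3),

$$\epsilon\,\mathcal C\ge\min\{k,m\}\frac{d_{k-1}}k,\qquad\text{where}\quad \frac{d_{k-1}}k=n+\frac32-\frac k2-\frac1k.$$

The last expression is nonincreasing on the positive integers. It equals $n$ at $k=1$ and $(n+3)/2-1/n$ at $k=n$. This proves the lower bound for $m=1$.

For $m\ge2$, the case $k=1$ gives $\epsilon\,\mathcal C\ge n$, and $k\ge2$ gives $\epsilon\,\mathcal C\ge n+3-2/n>n$. Lemma 3 supplies both upper bounds, since $\operatorname{tr}\mathcal H\ge n\epsilon$. ■

## 5. EXTENSIONS

Theorem 4 concerns the message, and one might hope that a decoder could cancel its slow modes. We show that a differentiable decoder cannot do so robustly. For a sensor whose decoder has Jacobian $C$ at $\bar x$, define the rate of the linearized decoded transient by

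$$\hat r=\limsup_{t\to\infty}\big(\mathbb E\|C\Phi(t)\|^2\big)^{1/t}.$$

**Proposition 9.** Suppose the decoders in Definition 2 are differentiable at $\bar x$. Under the hypotheses of Theorem 4(b), inequality (3) holds with $R$ replaced by the supremum of $\hat r$. Under those of Theorem 4(a), the given network is a limit in total variation of networks along which $\liminf\hat r\ge1-16d\Lambda$, at any prescribed sensor.

**Proof.** Let $p^*$ be the given network in (a), or the mixed network in the proof of (b), and fix one of its sensors. Take $\mathcal T$ as in Lemma 7, containing all data used in that proof. Put the supports of all $A_D$, $D\in\mathcal T$, in a common block triangular form with irreducible diagonal blocks.

For rational $v\in\mathcal O$, take the quotient of $\mathbb R^d$ by the largest common invariant subspace in $\ker C$. By the Jordan–Hölder theorem, its irreducible blocks form a subcollection $\mathcal B(v)$ of the original ones. The form $\sum_{j<d}\mathbb E\|C\Phi(j)u\|^2$ is positive definite on the quotient. Hence $\hat r$ is at least the mean-square rate of the blocks in $\mathcal B(v)$.

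There are finitely many subcollections. So one of them, $\mathcal B$, occurs on a set $\mathcal S$ whose intersection with every neighborhood of $p^*$ is Zariski dense. Let $g(v)$ be the product of the determinants of the corresponding blocks of $M(v)$.

For $v\in\mathcal S$ and $w\in\ker\xi'(v)$, identity (6) holds with the decoder's own Jacobian $C$, because $\theta=\varphi_D\circ\xi$ on a dense subset of $\mathcal O$. Pass to the quotient, marked by tildes. The Schur complement formula gives

$$\frac{g(v+\tau w)}{\det Q(v+\tau w)}=\det\begin{bmatrix}\tilde M(v+\tau w)&\tilde G\\-\tilde C&0\end{bmatrix}.$$

Thus the Taylor coefficients in $\tau$ of the left side vanish beyond order $d$. Write $w$ as the orthogonal projection of an arbitrary fixed vector onto $\ker\xi'(v)$. These coefficients are then rational functions of $v\in\Omega_0$, so they vanish throughout $\Omega_0$.

Consequently (7), and with it Step 3, holds with $g$ in place of $\det M$. The blocks in $\mathcal B$ also inherit stability. The proof of Theorem 4 therefore bounds their rate at $p^*$. Letting $v\to p^*$ within $\mathcal S$ completes the proof. ■

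For $m=n$, the top threshold also holds for nonlinear updates $x\leftarrow F_D(x)$. Here $r$ is defined by running two initial messages on the same activations and setting

$$r=\sup_{B\text{ bounded}}\ \limsup_{t\to\infty}\Big(\sup_{x(0),\tilde x(0)\in B}\mathbb E\|x(t)-\tilde x(t)\|^2\Big)^{1/t}.$$

The proof uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths [DeVore et al. 1989].

**Proposition 10.** Let $m=n$ and $0<\epsilon<1$, and let $F_D(x)$ be deterministic and jointly continuous. Suppose that on every network with $\mathcal H\succ0$, and from every initial message, the local averages converge almost surely to some $\bar x$. Suppose further that $\varphi_D(x)$ is jointly continuous at each $(\bar x,D_i)$, with value $\widehat\theta^*$. If $d<d_n$, then $R\ge1-\epsilon$.

**Proof.** Otherwise $R<1-\gamma$ for some rational $\gamma\in[\epsilon,1)$. Given any $D$, consider the network with weight $1-\gamma$ on $D$ and weight $\gamma$ on $(I,0)$. With probability at least $(1-\gamma)^t$, its first $t$ updates all use $D$. Hence the iterates $F_D^t$ shrink the diameter of each bounded set geometrically. So $F_D$ has a unique fixed point $x(D)$, which attracts bounded sets uniformly.

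This fixed point is continuous in $D$. Indeed, some $F_D^t$ maps any given closed ball around $x(D)$ into its interior. The same holds for nearby data, whose fixed points must then lie in that ball.

On the sphere $\max\{\|S\|,\|z\|\}=1$ in $\mathrm{Sym}_n\times\mathbb R^n$, define $D(S,z)=(H,Hz)$ with $H=((I+S)/2)^{1/2}$. This sphere has dimension $d_n-1\ge d$. Some antipodal pair therefore gives data $D_\pm$ with a common fixed point $x^*$. The network $\{D_+,D_-\}$ has $\mathcal H=I/2$ and stays at $x^*$ if started there. So the decoder is continuous at both points $(x^*,D_\pm)$, with a common value $\widehat\theta^*$.

Let $\vartheta$ be any solution of $H_+\vartheta=y_+$, and put $H_\eta=(1-\eta)H_++\eta I$. The one-sensor network $(H_\eta,H_\eta\vartheta)$ decodes its fixed point as $\vartheta$. Letting $\eta\downarrow0$ gives $\vartheta=\widehat\theta^*$. Thus $H_+$ is nonsingular and $z=\widehat\theta^*$. Likewise $H_-$ is nonsingular and $-z=\widehat\theta^*$. Hence $z=0$ and $\|S\|<1$, a contradiction. ■

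## 6. CONCLUSION

For admissible affine schemes, removing the effect of $k$ weak directions on the transient takes exactly $d_k$ message coordinates. Below the length of the normal equations, and for $\epsilon<m/(2n)$, the algorithm of You et al. [2014] has the least worst-case communication cost when $m\ge2$.

Two quantitative questions remain. We do not claim that the factor $d$ in Theorem 4(a) is sharp. The best value of $R$ is also undetermined when $d_m\le d<d_n-1$. Schemes that use clocks, sensor identities or feedback from local memory lie outside the model.

## REFERENCES

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *Journal of the ACM*, 27(2), 384–392.

Arjevani, Y., Shalev-Shwartz, S., and Shamir, O. (2016). On lower and upper bounds in smooth and strongly convex optimization. *Journal of Machine Learning Research*, 17. arXiv:1503.06833.

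arXiv:2612.08755 (2026). Preconditioning and momentum are all you need for high-dimensional linear regression. Preprint.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 469–478.

Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., and Sidford, A. (2018). Accelerating stochastic gradient descent for least squares regression. In *Conference on Learning Theory*.

Kidambi, R., Netrapalli, P., Jain, P., and Kakade, S. (2018). On the insufficiency of existing momentum schemes for stochastic optimization. In *International Conference on Learning Representations*.

Liu, C. and Belkin, M. (2020). Accelerating SGD with momentum for over-parameterized learning. In *International Conference on Learning Representations*.

Luo, Z.Q. and Tsitsiklis, J. (1994). Data fusion with minimal communication. *IEEE Transactions on Information Theory*, 40(5), 1551–1563.

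Morwani, D., Meterez, A., Nair, P., and Kakade, S. (2026). Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179.

Nicolaides, R. (1987). Deflation of conjugate gradients with applications to boundary value problems. *SIAM Journal on Numerical Analysis*, 24(2), 355–365.

OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Sharan, V., Sidford, A., and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. In *ACM Symposium on Theory of Computing*.

Strohmer, T. and Vershynin, R. (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15(2), 262–278.

Xiao, L., Boyd, S., and Lall, S. (2005). A scheme for robust distributed sensor fusion based on average consensus. In *Information Processing in Sensor Networks*, 63–70.

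You, K., Song, S., and Qiu, L. (2014). Randomized incremental least squares for distributed estimation over sensor networks. In *19th IFAC World Congress*, Cape Town.
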